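\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Stopping under Model Ambiguity in Any Dimension:\\ Convergence and Complexity of the Equilibrium Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
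Under the $\alpha$-maxmin preference, equilibrium stopping policies are the fixed points of a best-response operator. Huang and Yu showed that iterating this operator produces an equilibrium for one-dimensional diffusions, and left higher dimensions open. We treat every dimension, for a continuous payoff, when the priors at each state satisfy locally uniform two-sided Gaussian bounds and a uniform tail condition. The priors may be mutually singular and non-Markovian. From any initial policy, the iterates converge outside a polar set, and every set between their lower and upper limits is an equilibrium. If the Gaussian bounds are global and the payoff is bounded and Lipschitz, then all but polynomially many (in $1/\eps$) iterates are $\eps$-equilibria on a given unit cube, outside a set of capacity $\eps$. In dimension two or more, examples show that the polar exception is needed, and that for $\alpha<1$ the one-dimensional hypotheses are no longer sufficient. The proofs rest on a variation bound for the hitting times of increasing Borel sets, uniform over all laws with given Gaussian bounds.
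\end{abstract}

\section{Introduction}
An agent who does not know the law of the state process $X$ must weigh unfavorable models against favorable ones. The \emph{$\alpha$-maxmin} preference of \cite{GMM} does this with one number $\alpha\in[0,1]$. Given a set $\cP$ of priors, it assigns to a stopping time $\tau$ the value
\begin{equation}\label{obj}
\alpha\inf_{\P\in\cP}\E^\P[e^{-r\tau}g(X_\tau)]+(1-\alpha)\sup_{\P\in\cP}\E^\P[e^{-r\tau}g(X_\tau)].
\end{equation}
This criterion is in general time-inconsistent. In the spirit of \cite{Strotz}, one then looks for a stopping region that no future self wishes to change. Such regions are the fixed points of a best-response operator $\Theta$, which goes back to \cite{HN}.

The main result of \cite{HY}, Theorem 3.1 therein,\footnote{Numbering refers to arXiv:1906.01232.} states that $\Theta^n(R)$ increases to an equilibrium for every initial region $R$. It concerns one-dimensional diffusions with uniformly Lipschitz coefficients, and the multi-dimensional case is posed there as a problem. The related results of \cite{HZ}, \cite{HNZ} and \cite{DYZ}, for other sources of time inconsistency, are also one-dimensional. The closest multi-dimensional work is \cite{HW}, which constructs optimal equilibria under non-exponential discounting by potential theory. It involves a single Markov law.

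Two obstacles appear when $d\ge2$. First, a process started in a set need not return to it at once, so $\Theta$ can remove points. Second, and more seriously, passing to the limit in \eqref{obj} requires hitting times to converge \emph{uniformly over the priors}. In one dimension only two boundary points matter, whereas now the iterates can have arbitrary shape. Continuity results for exit times under non-dominated families, such as \cite{Song} and \cite{Liu}, assume either one dimension or a regular boundary.

Our contributions are as follows.
\begin{itemize}
\item[(i)] \emph{Convergence in every dimension} (Theorem~\ref{thm:main}). Let $g$ be continuous, and let the priors at each state satisfy locally uniform Gaussian bounds and a uniform tail condition. Then the iterates converge outside a polar set, and the limit satisfies the equilibrium condition at \emph{every} state. The Gaussian bounds hold for locally uniformly elliptic H\"older volatilities and locally bounded path-dependent drifts. No measurability of the priors in the state is needed, as non-Borel regions are evaluated through Borel hulls. The theorem also covers the one-dimensional class of \cite{HY}.

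\item[(ii)] \emph{A polynomial bound} (Theorem~\ref{thm:rate}). With global Gaussian bounds and a bounded Lipschitz $g$, we bound the number of iterates that are far from equilibrium on a unit cube, independently of the initial region. We know of no earlier bound of this kind, even for $d=1$.

\item[(iii)] \emph{Sharpness} (Section~\ref{sec:ex}). For $d\ge2$ the iterates can oscillate forever at a point. For $d\ge2$ and $\alpha<1$, the verbatim extension of the theorem of \cite{HY} is false. The bound in (ii) cannot be of smaller order than $\eps^{-1/2}$.

\item[(iv)] \emph{A variation theorem for hitting times} (Theorem~\ref{thm:var}). For any increasing Borel sets $A_n$ with hitting times $\rho_{A_n}$,
\[
\sum_n\Big(\sup_\P\E^\P\big[e^{-\rho_{A_{n+1}}}-e^{-\rho_{A_n}}\big]\Big)^p\le C,
\]
where $\P$ ranges over all laws with a given starting point and given Gaussian bounds. For one law the sum telescopes. The point is that the law may change with $n$.
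\end{itemize}
We do not cover the family of all adapted volatilities in a given range, which need not obey Gaussian bounds. Nor do we identify the best exponent $p$.

Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:conv} proves the main results, and Section~\ref{sec:ex} gives the examples. Section~\ref{sec:hit}, which does not use Sections~\ref{sec:conv} and~\ref{sec:ex}, establishes the variation theorem. Appendix~\ref{app} contains a one-dimensional argument.

\section{The Set-up}\label{sec:setup}
Let $X$ be the canonical process on $\Omega:=C([0,\infty);\R^d)$ and $(\F_t)$ its natural filtration. Under a given law, stopping times refer to the usual augmentation. The state space is an open set $D\subseteq\R^d$, exhausted by
\[
D_m:=\{y\in D:|y|<m,\ \dist(y,D^c)>1/m\}.
\]
We write $\zeta$ and $\zeta_m$ for the exit times from $D$ and $D_m$. For Borel $A$, let $\rho_A:=\inf\{t>0:X_t\in A\}$.

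\subsection{The Priors}
For $\Lambda\ge1$, put
\[
q^-_t(z):=\Lambda^{-1}t^{-d/2}e^{-\Lambda|z|^2/t},\qquad q^+_t(z):=\Lambda t^{-d/2}e^{-|z|^2/(\Lambda t)}.
\]

\begin{definition}
Let $\cG_x(\Lambda)$ be the set of laws $\P$ on $\Omega$ with $X_0=x$ such that, for all $s\ge0$, $t\in(0,1]$ and Borel $\varphi\ge0$,
\begin{equation}\label{gauss}
(q^-_t*\varphi)(X_s)\le\E^\P[\varphi(X_{s+t})\mid\F_s]\le(q^+_t*\varphi)(X_s)\quad\P\text{-a.s.}
\end{equation}
Consider a family of laws under which $X$ starts at $x\in D$ and is absorbed at time $\zeta$. The family is \emph{locally Gaussian} if, for each $m$ with $x\in D_m$, there is $\Lambda_m$ such that every member gives $X_{\cdot\wedge\zeta_m}$ the same law as some element of $\cG_x(\Lambda_m)$ does. A \emph{prior at $x$} is a single law that is locally Gaussian.
\end{definition}

For each $x\in D$ we are given a nonempty set $\cP(x)$ of priors at $x$.

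\subsection{Capacity and Measurability}
Let $\cD_k$ be the collection of half-open dyadic cubes of side $2^{-k}$, and $\cD:=\bigcup_{k\ge0}\cD_k$. The side of $Q\in\cD$ is $\ell_Q$. A function $f\ge0$ on the dyadic subcubes of $Q$, including $Q$ itself, is \emph{admissible} for a set $A\subseteq\R^d$ if
\[
\sum_{Q':\,y\in Q'\subseteq Q}f(Q')\ge1\quad\forall y\in A\cap Q.
\]
The \emph{capacity} of $A$ in $Q$ is
\[
\gamma_Q(A):=\inf\{\|f\|^2: f\text{ admissible for }A\},\qquad\|f\|^2:=\sum_{Q'\subseteq Q}(\ell_{Q'}/\ell_Q)^{d-2}f(Q')^2.
\]
It is monotone in $A$ and at most $1$. It is countably subadditive, as one sees by taking suprema of admissible functions. We call $A$ \emph{polar} if $\gamma_Q(A)=0$ for all $Q$. For $y\in Q$, a direct minimization gives $\gamma_Q(\{y\})=(\sum_{k\ge0}2^{k(d-2)})^{-1}$. Thus points are polar when $d\ge2$, and have capacity $1/2$ when $d=1$. Finally, define the \emph{Wiener sum}
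\[
W_A(x):=\sum_{k\ge0}w_k(x,A),\qquad w_k(x,A):=\max\{\gamma_Q(A):Q\in\cD_k,\ \dist(x,Q)\le2^{-k}\}.
\]
It is a Borel function of $x$ for every set $A$. The next lemma is proved in Section~\ref{sec:hit}.

\begin{lemma}\label{lem:basic}
Let $\P$ be a prior at $x$.
\begin{itemize}
\item[(i)] For any set $A$, the set $A\cap\{W_A<\infty\}$ is polar.
\item[(ii)] If $A\subseteq D$ is Borel and $W_A(x)=\infty$, then $\rho_A=0$ $\P$-a.s.
\item[(iii)] If $A,A'\subseteq D$ are Borel and $A'\cap\{W_A<\infty\}$ is polar, then $\rho_A\le\rho_{A'}$ $\P$-a.s.
\end{itemize}
\end{lemma}

A \emph{hull} of $R\subseteq D$ is a Borel set $H$ with $R\subseteq H\subseteq D$ and $\gamma_Q(H)=\gamma_Q(R)$ for all $Q$. Hulls exist. Indeed, the set $Q^c\cup\{y\in Q:\sum_{Q'\ni y}f(Q')\ge1\}$ is Borel and contains $R$ whenever $f$ is admissible for $R$. It suffices to intersect $D$ with these sets, along a minimizing sequence for each $Q$.

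By (i) and (iii), any two hulls of $R$ have a.s.\ the same hitting time under every prior. We take this as the definition of $\rho_R$ for an arbitrary $R\subseteq D$. For Borel $R$ nothing changes. Sets that differ by a polar set have a common hull, hence the same hitting time.

\begin{remark}\label{rem:1d}
Let $d=1$, and let $R'$ be a countable dense subset of $R$. Then $W_{R'}=\infty$ on $\overline R$, so $\rho_{R'}=\rho_{\overline R\cap D}$ a.s. Hence $\rho_R$ is a.s.\ equal to $\inf\{t>0:X_t\in R\}$ for every set $R$.
\end{remark}

\subsection{Problem Formulation}
Fix $\alpha\in[0,1]$, $r>0$ and a continuous $g:\overline D\to\R$. Put $Y_t:=e^{-rt}g(X_t)$ and $Y_\infty:=\limsup_{t\to\infty}Y_t$. If future selves stop on $R\subseteq D$, the self at $x$ values continuation at
\[
J(x,R):=\alpha\inf_{\P\in\cP(x)}\E^\P[Y_{\rho_R}]+(1-\alpha)\sup_{\P\in\cP(x)}\E^\P[Y_{\rho_R}].
\]
The conditions of Section~\ref{sec:conv} make this finite. Let $S_R$, $I_R$ and $C_R$ be the subsets of $D$ where $g$ is, respectively, greater than, equal to, and less than $J(\cdot,R)$. As in \cite{HY}, set
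\[
\Theta(R):=S_R\cup(I_R\cap R).
\]

\begin{definition}
$R\subseteq D$ is an \emph{equilibrium} if $\Theta(R)=R$, that is, if $S_R\subseteq R$ and $C_R\cap R=\emptyset$.
\end{definition}

If the graph of $x\mapsto\cP(x)$ is analytic, then $\Theta$ preserves universal measurability; see Remark~\ref{rem:meas}. We will not need this.

\section{Convergence of Fixed-Point Iterations}\label{sec:conv}
\subsection{Conditions on Model Ambiguity}
Throughout this section, each $x\in D$ is assumed to satisfy one of two conditions. All constants in them may depend on $x$.
\begin{itemize}
\item[(A)] The family $\cP(x)$ is locally Gaussian and, with $\theta_m:=m\wedge\zeta_m$,
\begin{equation}\label{tail}
\lim_{m\to\infty}\sup_{\P\in\cP(x)}\E^\P\Big[\sup_{t\ge\theta_m}|Y_t-Y_{\theta_m}|\Big]=0.
\end{equation}
\item[(B)] $d=1$, $D$ is an interval, and $\cP(x)$ consists of laws of diffusions $dX_t=b(X_t)dt+\sigma(X_t)dB_t$, absorbed at the endpoints. Here $B$ is a Brownian motion, $\sigma^2>0$ on $D$, and the pairs $(b,\sigma)$ share a Lipschitz and linear growth constant. Under each law, $Y_t\to0$ a.s.
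\end{itemize}
Condition (B) is the hypothesis of \cite{HY}, without its measurability requirement. Condition \eqref{tail} holds, for instance, if $g$ is bounded and $\sup_{\P\in\cP(x)}\P(\zeta_m\le T)\to0$ for each $T$. The next result gives a concrete criterion for the other half of (A). It also shows that each law in (B) is a prior.

\begin{proposition}\label{prop:diff}
Let $\cP$ be a family of laws started at $x$ and absorbed at $\zeta$. Suppose that under each $\P\in\cP$, up to time $\zeta$, $X$ is an It\^o process with progressively measurable drift $\beta^\P_t$ and diffusion matrix $a^\P(X_t)$. Suppose that for each $m$ there is $K\ge2$, independent of $\P$, such that for $t<\zeta_m$ and $y,z\in D_m$,
\begin{equation}\label{ell}
|\beta^\P_t|\le K,\qquad K^{-1}\mathrm{Id}\le a^\P(y)\le K\,\mathrm{Id},\qquad|a^\P(y)-a^\P(z)|\le K|y-z|^{1/K}.
\end{equation}
Then $\cP$ is locally Gaussian. If $D=\R^d$ and $K$ does not depend on $m$, then $\cP\subseteq\cG_x(\Lambda)$ with $\Lambda$ depending only on $d$ and $K$.
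\end{proposition}

\begin{proof}
We begin with the global case, using two published results. By Theorem 1.2 of \cite{MPZ}, if $b(t,y)$ is Borel and bounded by $K$ and $a$ is as in \eqref{ell}, then $dX_t=b(t,X_t)dt+a^{1/2}(X_t)dB_t$ has a unique weak solution. Its density at time $t\le1$ lies between $q^-_t(\cdot-X_0)$ and $q^+_t(\cdot-X_0)$ for some $\Lambda=\Lambda(d,K)$. (The flow in their statement moves points by at most $Kt$, which can be absorbed into $\Lambda$.) By Theorem 4.6 of \cite{Gy}, an It\^o process with bounded drift $\beta_t$ and bounded, uniformly elliptic diffusion matrix $a_t$ has the same fixed-time marginals as a weak solution of the equation with drift $\E[\beta_t\mid X_t=y]$ and diffusion matrix $\E[a_t\mid X_t=y]$.

Conditionally on $\F_s$, the process $X_{s+\cdot}$ is a.s.\ again an It\^o process with drift bounded by $K$ and diffusion matrix $a^\P(X_{s+\cdot})$. The two results together give \eqref{gauss}.

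For the local case, take a smooth $\chi:\R^d\to[0,1]$, equal to $1$ on $\overline{D_m}$ and supported in $D_{m+1}$. Continue $X$ after $\zeta_m$ as the driftless diffusion with matrix $\chi a^\P+(1-\chi)\mathrm{Id}$. The global case applies to the resulting laws, with a common constant.
\end{proof}

For example, (A) holds on $D=(0,\infty)^d$ for a basket put written on geometric Brownian motions, when the drifts range over a bounded set and the covariances over a compact set of positive definite matrices.

\subsection{The Main Result}
We first show that the iteration is monotone outside a polar set. For a single Markov process, the observation that $\Theta$ removes only a polar set appears in Proposition 4.1 of \cite{HW}. Here one exceptional set serves all priors.

\begin{proposition}\label{prop:mono}
For $R\subseteq D$ and $R_n:=\Theta^n(R)$, there is a polar set $Z$ such that $(R_n\setminus Z)_{n\ge0}$ is nondecreasing.
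\end{proposition}

\begin{proof}
Let $Z:=\bigcup_n(R_n\cap\{W_{R_n}<\infty\})$, which is polar by Lemma~\ref{lem:basic}(i). If $x\in R_n\setminus Z$, then $\rho_{R_n}=0$ a.s.\ under every prior at $x$, by Lemma~\ref{lem:basic}(ii). Hence $x\in I_{R_n}\cap R_n\subseteq R_{n+1}$.
\end{proof}

The next two lemmas pass from hitting times to payoffs.

\begin{lemma}\label{lem:pay}
Let $|f|\le M$ on $\R^d$, with Lipschitz constant at most $M$. For $\P\in\cG_x(\Lambda)$ and stopping times $\tau\le\tau'$, put $\delta:=\E^\P[e^{-\tau}-e^{-\tau'}]$. Then
\[
\E^\P\big|e^{-r\tau}f(X_\tau)-e^{-r\tau'}f(X_{\tau'})\big|\le CM\delta^\kappa,\qquad\kappa:=\min\{r/3,1/6\},
\]
where $C$ depends only on $d,\Lambda,r$, and the payoff at time $\infty$ is $0$.
\end{lemma}

\begin{proof}
Assume $\delta>0$, and define $h$ and $T$ by $h=e^{-T}=\delta^{1/3}$. The event $\{\tau>T\}$ contributes at most $2M\delta^{r/3}$. By Markov's inequality, $\{\tau\le T,\ \tau'>\tau+h\}$ has probability at most $\delta e^T/(1-e^{-h})\le2\delta^{1/3}$. By Lemma~\ref{lem:G}(ii) and (iii), the remaining event contributes at most $M(rh+C\sqrt h)$.
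\end{proof}

\begin{lemma}\label{lem:unif}
Let $A_n\uparrow A$ be subsets of $D$. If $x$ satisfies (A), or if $x$ satisfies (B) and $x\notin\overline A$, then
\[
\lim_{n\to\infty}\sup_{\P\in\cP(x)}\E^\P\big|Y_{\rho_{A_n}}-Y_{\rho_A}\big|=0.
\]
\end{lemma}

\begin{proof}
Case (B) is treated in Appendix~\ref{app}. Assume (A). If $H_n$ and $H$ are hulls of $A_n$ and $A$, then the sets $H\cap\bigcap_{j\ge n}H_j$ are nondecreasing hulls of $A_n$, and their union is a hull of $A$. So we may assume that all the sets are Borel.

Fix $m$ with $x\in D_m$, and let $\tau:=\rho_A\wedge\theta_m$ and $\tau_n:=\rho_{A_n}\wedge\theta_m$. The variables $Y_\tau$ and $Y_{\tau_n}$ are functions of $X_{\cdot\wedge\zeta_m}$, so we may compute under laws in $\cG_x(\Lambda_m)$. Since $e^{-\tau}-e^{-\tau_n}\le e^{-\rho_A}-e^{-\rho_{A_n}}$, Theorem~\ref{thm:var} shows that $\E^\P[e^{-\tau}-e^{-\tau_n}]\to0$ uniformly over these laws. On the compact set $\overline{D_m}$, $g$ is a uniform limit of bounded Lipschitz functions on $\R^d$. Lemma~\ref{lem:pay} therefore gives $\sup_{\P\in\cP(x)}\E^\P|Y_{\tau_n}-Y_\tau|\to0$.

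Replacing $\tau_n$ and $\tau$ by $\rho_{A_n}$ and $\rho_A$ costs at most twice the expectation in \eqref{tail}. Now let $m\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g$ be continuous on $\overline D$, and let each $x\in D$ satisfy (A) or (B). For any $R\subseteq D$, put $R_n:=\Theta^n(R)$, $R_*:=\liminf_nR_n$ and $R^*:=\limsup_nR_n$.
\begin{itemize}
\item[(i)] $R^*\setminus R_*$ is polar. If $d=1$, then $R_n\uparrow R_*=R^*$.
\item[(ii)] Every set $E$ with $R_*\subseteq E\subseteq R^*$ is an equilibrium.
\item[(iii)] For such $E$, and every $x$ satisfying (A),
\[
\sup_{\P\in\cP(x)}\E^\P|Y_{\rho_{R_n}}-Y_{\rho_E}|\to0,\quad\text{and hence}\quad J(x,R_n)\to J(x,E).
\]
\end{itemize}
Consequently, the equilibria are exactly the sets $\liminf_n\Theta^n(R)$, $R\subseteq D$.
\end{theorem}

\begin{proof}
Take $Z$ from Proposition~\ref{prop:mono}. Then $R_n\setminus Z$ increases to $R_*\setminus Z=E\setminus Z=R^*\setminus Z$, and $Z$ is empty if $d=1$. This proves (i). Removing $Z$ changes no hitting time, so Lemma~\ref{lem:unif} gives (iii).

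For (ii), fix $x\in S_E\cup C_E$. If $x$ satisfies (B), then $x\notin\overline E$, since otherwise $\rho_E=0$ a.s.\ and $x\in I_E$. Under either condition, Lemma~\ref{lem:unif} thus yields $J(x,R_n)\to J(x,E)$. If $x\in S_E$, then $x\in S_{R_n}\subseteq R_{n+1}$ for all large $n$, so $x\in R_*\subseteq E$. If $x\in C_E$, then $x\in C_{R_n}$, and so $x\notin R_{n+1}$, for all large $n$. In that case $x\notin R^*$, whence $x\notin E$. Thus $\Theta(E)=E$.

The last assertion follows because an equilibrium is its own limit.
\end{proof}

\begin{remark}
The proof uses only that $J(x,R)$ is a function of the vector $(\E^\P[Y_{\rho_R}])_{\P\in\cP(x)}$ which is continuous in the supremum norm and maps each constant vector to that constant. In particular, $\alpha$ may depend on the state.
\end{remark}

\begin{remark}
We prove case (B) anew for the following reason. The argument in \cite{HY} uses Lemma 3.3 therein, which asserts that undiscounted hitting times converge in probability, uniformly over the priors. This can fail when volatilities are not bounded away from zero. Take $b=0$, constant $\sigma\in(0,1]$, $x=1$ and $A_n=(-\infty,-1/n]$. Then $\sup_\sigma\P(\rho_{A_n}-\rho_{(-\infty,0)}\ge1)=1$ for all $n$. Appendix~\ref{app} shows that discounting restores the convergence that is needed.
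\end{remark}

\subsection{The Number of Iterations}
The gain of the self at $x$ from deviating from the policy $R$ is
\[
\Delta(x,R):=|g(x)-J(x,R)|\,1_{R\triangle\Theta(R)}(x).
\]
Thus $R$ is an equilibrium exactly when $\Delta(\cdot,R)\equiv0$. We call $R$ an \emph{$\eps$-equilibrium on} a set if $\Delta(\cdot,R)\le\eps$ there.

\begin{theorem}\label{thm:rate}
Let $D=\R^d$ and $\cP(x)\subseteq\cG_x(\Lambda)$ for all $x$. Let $|g|\le M$, with Lipschitz constant at most $M$. There are $C,p<\infty$, depending only on $d,\Lambda,r,M$, such that for every $R\subseteq\R^d$ the iterates $R_n=\Theta^n(R)$ satisfy
\begin{align}
\sum_{n\ge0}|J(x,R_{n+1})-J(x,R_n)|^p&\le C,&&\forall x\in\R^d,\label{rate1}\\
\sum_{n\ge0}\gamma_Q\big(\{\Delta(\cdot,R_n)>\eps\}\big)&\le C\eps^{-p},&&\forall Q\in\cD_0,\ \eps\in(0,1).\label{rate2}
\end{align}
Hence all but $C\eps^{-p-1}$ of the iterates are $\eps$-equilibria on $Q$ outside a set of capacity at most $\eps$. If $d=1$, all but $2C\eps^{-p}$ are $\eps$-equilibria on the whole of $Q$.
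\end{theorem}

\begin{proof}
Condition (A) holds at every $x$, by Lemma~\ref{lem:G}. Let $A_n:=R_n\setminus Z$, with $Z$ from Proposition~\ref{prop:mono}. Theorem~\ref{thm:var}, applied to nondecreasing hulls of the $A_n$, and Lemma~\ref{lem:pay} give \eqref{rate1}.

By Lemma~\ref{lem:pay} with $\tau=0$ and by \eqref{surv}, there are $C_1\ge1$ and $c_1>0$ with
\[
|g(x)-J(x,R_n)|\le C_1e^{-c_1W_{A_n}(x)},\quad\forall x\in\R^d.
\]
Put $N:=c_1^{-1}\log(C_1/\eps)$. Since $(R_n\triangle R_{n+1})\setminus Z\subseteq A_{n+1}$, we obtain
\[
\{\Delta(\cdot,R_n)>\eps\}\setminus Z\subseteq A_{n+1}\cap\{W_{A_n}<N\}.
\]
By Lemma~\ref{lem:inc}, this set has capacity at most $e^{6N}(\gamma_Q(A_{n+1})-\gamma_Q(A_n))$. The sum over $n$ is at most $e^{6N}=(C_1/\eps)^{6/c_1}$. This is \eqref{rate2}, after enlarging $p$ and $C$. For $d=1$, recall that every nonempty subset of $Q$ has capacity at least $1/2$.
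\end{proof}

Note that the theorem counts the iterates that are far from equilibrium. It does not bound the distance from $R_n$ to the limit.

\section{Examples}\label{sec:ex}
Let $D=\R^d$, $r=1/2$ and $g(x):=-e^{-\psi(x_1)}$, where $\psi(u):=u^2/2$ for $|u|\le3$ and $\psi(u):=3|u|-9/2$ otherwise. Choose $\lambda:\R\to[1/2,3]$ with $\lambda=3$ outside $[1,2)$. Unless stated otherwise, the only prior at $x$ is the law of $x+B/\lambda(x_1)$, where $B$ is a $d$-dimensional Brownian motion. The initial policy is always $\{x_1<1\}$.

Call $R$ a \emph{front at} $z\in[1,2]$ if, up to a polar set, it equals $U\times\R^{d-1}$ for a dense subset $U$ of $(-\infty,z]$. Applying \eqref{dual} to surface measure shows that a cross-section $\{x_1=u\}$ of a cube has capacity at least $1/2$. So $W_R=\infty$ on $\{x_1\le z\}$, and $\rho_R$ is a.s.\ the hitting time of this half-space. Selves with $x_1\le z$ are indifferent, while
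\[
J(x,R)=-e^{-\psi(z)-\lambda(x_1)(x_1-z)}\quad\text{for }x_1>z.
\]
Since $\psi'\le3$, it follows that
\begin{equation}\label{front}
\Theta(R)=R\cup\{x:z<x_1<2,\ (x_1+z)/2>\lambda(x_1)\}.
\end{equation}

\subsection{Polynomially Many Iterations Can Be Needed}
Let $m$ be a positive integer, $h:=1/m$, and $\lambda(u):=u-h/2$ on $[1,2)$. By \eqref{front}, $R_n$ is a front at $1+nh$ for $n\le m$. For $n<m$ and $x_1=1+nh+h/2$,
\[
\Delta(x,R_n)=e^{-x_1^2/2}(e^{h^2/8}-1)>h^2/60=:\eps.
\]
For $Q=[1,2)\times[0,1)^{d-1}$, the sum in \eqref{rate2} is therefore at least $m/2=\frac12(60\eps)^{-1/2}$. Here $\Lambda$, $r$ and $M$ do not depend on $m$. So the right side of \eqref{rate2} cannot be replaced by $o(\eps^{-1/2})$.

\subsection{The Polar Exception Cannot Be Removed}
From now on, let $d\ge2$ and $\lambda(u):=(3u-2)/2$ on $[1,2)$. By \eqref{front}, $R_n$ is a front at $z_n:=2-2^{-n}$.

\begin{proposition}
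After a change of the prior at $x^\circ:=(3,0,\dots,0)$, condition (A) still holds everywhere, but $x^\circ\in R_{n+1}$ if and only if $n$ is odd.
\end{proposition}

\begin{proof}
Take a smooth $\eta$ supported in $[0,2]$, with $|\eta'|\le1/2$ and $(-1)^n\eta(z_n)>0$ for all $n$. A sum of disjoint bumps of rapidly decreasing heights will do. Let $\phi(u):=e^{-u^2/2+\eta(u)}$. Define $b:=(\phi-\phi'')/(2\phi')$ on $[1,\infty)$ and $b:=b(1)$ elsewhere. This function is Lipschitz, because $\phi'/\phi\le-1/2$ on $[1,\infty)$ and $b(u)=u/2-1/u$ for $u\ge2$.

Let the prior at $x^\circ$ be the law of $dX_t=(b(X^1_t),0,\dots,0)dt+dB_t$. Since $\{x^\circ\}$ is polar, each $R_n$ is still a front at $z_n$. The process $e^{-t/2}\phi(X^1_t)$ is a bounded martingale up to $\rho_{R_n}$, so
\[
J(x^\circ,R_n)=-e^{-z_n^2/2}\,\phi(3)/\phi(z_n)=g(x^\circ)e^{-\eta(z_n)}.
\]
As $g<0$, we get $x^\circ\in C_{R_n}$ for even $n$ and $x^\circ\in S_{R_n}$ for odd $n$.
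\end{proof}

\subsection{The One-Dimensional Hypotheses Do Not Suffice}
\begin{proposition}
Let $d\ge2$ and $\alpha<1$. One can choose each $\cP(x)$ to consist of nondegenerate diffusions with a common Lipschitz and linear growth constant, in such a way that $R_n$ increases to a set $R_*$ with $\{x_1>3\}\subseteq S_{R_*}\setminus R_*$. In particular, $R_*$ is not an equilibrium.
\end{proposition}

\begin{proof}
We change the priors only at points $x$ with $x_1>3$. Fix $\beta\in(1,2)$ with $\alpha\beta<1$. Define $t_0>0$ by $e^{-t_0/2-2}=\beta|g(x)|$, and let $f(t):=2+(x_1-2)(1-t/t_0)^2$. For $\delta\in\{1,\frac12,\frac13,\dots\}$, let $\P_\delta$ be the law of
\[
dX_t=\big(f'(X^2_t-x_2)-\delta,\,1,\,0,\dots,0\big)dt+\delta^2dB_t,\qquad X_0=x.
\]
The drifts are affine, with coefficients bounded uniformly in $\delta$. Explicitly,
\[
X^1_t=f(t)-\delta t+\delta^2N_t,\qquad N_t:=B^1_t+f''\int_0^tB^2_s\,ds=o(t^2)\ \text{ a.s.}
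\]
Let $T$ and $T_n$ be the hitting times of $2$ and $z_n$ by $X^1$. Almost surely, $X^1_{t_0}<2$ for small $\delta$, and as $\delta\to0$ we have $T\to t_0$ and $\inf_tX^1_t\to2$. Hence both $|Y_T|$ and
\[
F:=e^{-T/2}e^{-\psi(1\vee\inf_tX^1_t)}
\]
converge boundedly to $\beta|g(x)|$. Also $|Y_{T_n}|\le F$ for all $n$. Choose $\delta_0$ such that, for all $\delta\le\delta_0$,
\[
\E^{\P_\delta}[Y_T]\le\tfrac{1+\beta}2\,g(x)\quad\text{and}\quad\alpha\,\E^{\P_\delta}[F]\le|g(x)|.
\]
Set $\cP(x):=\{\P_\delta:\delta\le\delta_0\}$.

For fixed $n$, almost surely $T_n=\infty$ once $\delta$ is small, so $\sup_\delta\E^{\P_\delta}[Y_{T_n}]=0$. If $R_n$ is a front at $z_n$, it follows that $J(x,R_n)\ge-\alpha\sup_\delta\E^{\P_\delta}[F]\ge g(x)$. By induction, no point with $x_1>3$ ever enters, and the iterates are still given by \eqref{front}. Their union $R_*$ is a front at $2$. Hence $J(x,R_*)\le\frac{1+\beta}2g(x)<g(x)$.
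\end{proof}

\section{A Variation Theorem for Hitting Times}\label{sec:hit}
In this section, $c$ and $C$ denote positive constants that depend only on $d$ and $\Lambda$ and may change from line to line.

We use Choquet's capacitability theorem in the following form; see Chapter III of \cite{DM}. Let $A$ be Borel and $I$ a compact time interval. Under any law on $\Omega$, the probability that $X$ visits $A$ during $I$ is the supremum of the same probability over compact subsets of $A$. It is also the infimum over open supersets of $A$.

\begin{lemma}\label{lem:G}
Let $\P\in\cG_x(\Lambda)$.
\begin{itemize}
\item[(i)] For $\ell\in(0,1]$, the law of $(X_{\ell^2t}/\ell)_{t\ge0}$ belongs to $\cG_{x/\ell}(\Lambda)$.
\item[(ii)] For a stopping time $\tau$, the conditional law of $X_{\tau+\cdot}$ given the past at $\tau$ belongs to $\cG_{X_\tau}(\Lambda)$, a.s.\ on $\{\tau<\infty\}$.
\item[(iii)] $\E^\P[\sup_{t\le h}|X_t-x|]\le C\sqrt h$ for $h\le1$.
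\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is a change of variables. Part (iii) follows from $\E^\P|X_t-X_s|^4\le C|t-s|^2$, Kolmogorov's criterion and (i).

For (ii), test \eqref{gauss} with compactly supported continuous $\varphi\ge0$, and multiply by bounded continuous $\F_s$-measurable functions $\Phi\ge0$. This turns \eqref{gauss} into an equivalent family of inequalities $\E^\P[\Psi]\ge0$, with $\Psi$ bounded and continuous on $\Omega$. Countably many of them suffice, because the space of laws is separable and metrizable. Let $G\subseteq\{\tau<\infty\}$ be an event prior to $\tau$, and $\tau_j:=2^{-j}(\lfloor2^j\tau\rfloor+1)$. Summing over the values of $\tau_j$ and using \eqref{gauss} gives $\E^\P[1_G\Psi(X_{\tau_j+\cdot})]\ge0$. Letting $j\to\infty$ proves (ii).
\end{proof}

\subsection{Increments of Capacity}
The capacity $\gamma_Q$ is the effective conductance of a tree. Its basic properties, collected in the next lemma, are classical; see \cite{Lyons}, \cite{BP} and \cite{ARSW}. For $Q\in\cD_0$ and a finite measure $\nu$ on $Q$, write
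\[
\cI(\nu):=\sum_{Q'\subseteq Q}\ell_{Q'}^{2-d}\nu(Q')^2.
\]

\begin{lemma}\label{lem:cap}
Let $s_Q(A):=2^{2-d}\sum_{Q'}\gamma_{Q'}(A)$, the sum running over the $2^d$ children of $Q$. Then
\begin{equation}\label{rec}
\gamma_Q(A)=\frac{s_Q(A)}{1+s_Q(A)}\le\frac45,\qquad\gamma_{Q'}(A)\le C\gamma_Q(A)\ \text{ for each child }Q'.
\end{equation}
If $A_n\uparrow A$, then $\gamma_Q(A_n)\uparrow\gamma_Q(A)$. If $Q\in\cD_0$ and $\nu$ is carried by a Borel subset of $A\cap Q$, with $\cI(\nu)<\infty$, then
\begin{equation}\label{dual}
\nu(Q)^2\le\gamma_Q(A)\,\cI(\nu).
\end{equation}
\end{lemma}

\begin{proof}
Fix the value $f(Q)=t\in[0,1]$ and optimize separately in each child. This gives $\gamma_Q=\min_t\{t^2+(1-t)^2s_Q\}$. Since $s_Q\le4$, \eqref{rec} follows. For \eqref{dual}, an admissible $f$ satisfies $\nu(Q)\le\sum_{Q'}f(Q')\nu(Q')\le\|f\|\,\cI(\nu)^{1/2}$.

Now let $f_n$ be admissible for $A_n$, with $\|f_n\|^2\le\gamma_Q(A_n)+1/n$. For $m\ge n$, the function $(f_n+f_m)/2$ is admissible for $A_n$. Hence
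\[
\|f_n-f_m\|^2\le2\|f_n\|^2+2\|f_m\|^2-4\gamma_Q(A_n)\to0.
\]
Given $\eps>0$, choose a subsequence with $n_1>1/\eps$ and $\sum_j\|f_{n_{j+1}}-f_{n_j}\|<\eps$. The function $f_{n_1}+\sum_j|f_{n_{j+1}}-f_{n_j}|$ dominates every $f_{n_j}$, so it is admissible for $A$. Its norm is at most $\|f_{n_1}\|+\eps$. Let $\eps\to0$.
\end{proof}

The following inequality is the key step. It says that points added where $A$ is not yet thick must be paid for by an increase in capacity. The products in its proof also underlie the Wiener test on trees in \cite{CL}.

\begin{lemma}\label{lem:inc}
For arbitrary sets $A\subseteq A'$, $Q\in\cD$ and $N>0$,
\[
\gamma_Q\big(A'\cap\{W_A<N\}\big)\le e^{6N}\big(\gamma_Q(A')-\gamma_Q(A)\big).
\]
\end{lemma}

\begin{proof}
Let $f$ be admissible for $A'$. Decreasing $f$ if necessary, we may assume that its sum along any chain of nested cubes is at most $1$. For $Q'\subseteq Q$, write $\gamma(Q'):=\gamma_{Q'}(A)$, $s(Q'):=s_{Q'}(A)$ and $m(Q'):=(\ell_{Q'}/\ell_Q)^{d-2}$. Define
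\[
v(Q'):=1-\sum_{Q'\subsetneq Q''\subseteq Q}f(Q'')\ge0,\qquad h:=f-\gamma v.
\]
By \eqref{rec}, on every cube,
\begin{equation}\label{square}
f^2+s(v-f)^2=\gamma v^2+(1+s)h^2.
\end{equation}
Let $a_k$ be the sum of $m\gamma v^2$ over the $k$-th generation below $Q$, so that $a_0=\gamma_Q(A)$. On the children of $Q'$ the function $v$ equals $v(Q')-f(Q')$. Thus the sum of $ms(v-f)^2$ over generation $k$ is $a_{k+1}$. Multiplying \eqref{square} by $m$ and summing over generations $k<n$, we get
\[
\gamma_Q(A)+\sum_{\text{gen.}<n}mh^2\le\sum_{\text{gen.}<n}mf^2+a_n\le\|f\|^2.
\]
The last step holds because $f/v(Q')$ is admissible for $A$ in $Q'$ whenever $v(Q')>0$. Therefore
\begin{equation}\label{hnorm}
\|h\|^2\le\|f\|^2-\gamma_Q(A).
\end{equation}

Take $y\in A'\cap Q$ with $W_A(y)<N$. Let $\gamma_k,v_k,h_k$ be the values on the $k$-th generation subcube containing $y$, and let $\pi_k:=\prod_{j<k}(1-\gamma_j)$. Since $1-u\ge e^{-3u}$ on $[0,4/5]$, we have $\pi_k\ge e^{-3N}$. Moreover $v_{k+1}=(1-\gamma_k)v_k-h_k$, with $v_0=1$ and $v_k\to0$. Dividing by $\pi_{k+1}$ and summing gives
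\[
1=\sum_{k\ge0}\frac{h_k}{\pi_{k+1}}\le e^{3N}\sum_{k\ge0}|h_k|.
\]
So $e^{3N}|h|$ is admissible for $A'\cap\{W_A<N\}$. Apply \eqref{hnorm} and minimize over $f$.
\end{proof}

\subsection{Hitting Estimates}
We compare hitting probabilities with capacity by the moment method, as in \cite{BPP}. The principle that kernel bounds determine the regular points goes back to \cite{LSW}. Define
\[
V_A(x):=\sum_{Q\in\cD}e^{-\dist(x,Q)/\ell_Q}\gamma_Q(A).
\]

\begin{lemma}\label{lem:hit}
Let $\P\in\cG_x(\Lambda)$, and let $A$ be Borel.
\begin{itemize}
\item[(i)] If $\dist(x,Q)\le L\ell_Q$, then $X$ visits $A$ during $[\ell_Q^2/2,\ell_Q^2]$ with probability at least $c_L\gamma_Q(A)$, where $c_L>0$ depends only on $d,\Lambda,L$.
\item[(ii)] $\E^\P[e^{-\rho_A}]\le e^{-T}+e^{CT}V_A(x)$ for all $T\ge1$.
\item[(iii)] $V_A(x)\le C(1+W_A(x))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k(z):=\sum_{j\ge0}2^{j(d-2)}1_{\{|z|_\infty\le2^{-j}\}}$. Splitting $(0,1]$ at the points $4^{-j}$ shows that
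\begin{equation}\label{kernel}
c\,k(z)\le\int_0^1q^-_t(z)\,dt\le\int_0^1q^+_t(z)\,dt\le C\,k(z),\qquad|z|_\infty\le1.
\end{equation}

(i) By scaling, assume $\ell_Q=1$. An open set meets $Q$ in an increasing union of finite unions of dyadic cubes. By Choquet's theorem and Lemma~\ref{lem:cap}, we may thus assume that $A$ is a finite union of subcubes of $Q$, with $\gamma_Q(A)>0$.

Define a probability measure $\mu$ on $Q$ by dividing the mass of each cube among its children in proportion to the capacities of $A$ in them. Inside a cube contained in $A$ this division is uniform. So $\mu$ has a bounded density $\varphi$ that vanishes outside $A$. For $Q'$ of positive mass, $1/\gamma=1+1/s$ gives
\[
\frac{\ell_{Q'}^{2-d}\mu(Q')^2}{\gamma_{Q'}(A)}=\ell_{Q'}^{2-d}\mu(Q')^2+\sum_{Q''}\frac{\ell_{Q''}^{2-d}\mu(Q'')^2}{\gamma_{Q''}(A)},
\]
where $Q''$ runs over the children of positive mass. Iterating, $\cI(\mu)\le1/\gamma_Q(A)$.

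Let $U:=\int_{1/2}^1\varphi(X_t)dt$. By \eqref{gauss} and \eqref{kernel}, we have $\E^\P[U]\ge c_L$ and
\[
\E^\P[U^2]\le C\iint k(y-z)\,\mu(dy)\mu(dz)\le C\,3^d\,\cI(\mu).
\]
The last step uses that two points with $|y-z|_\infty\le2^{-j}$ lie in equal or adjacent cubes of $\cD_j$. Now apply $\P(U>0)\ge\E^\P[U]^2/\E^\P[U^2]$.

(ii) By \eqref{gauss} and successive conditioning, $\E^\P[e^{|X_t-x|}]\le e^{C(1+t)}$. Conditioning at time $t-1/4$ then bounds the density of $X_t$ by $e^{CT}e^{-|y-x|}$, for $t\in[1/4,T+1]$.

Fix $Q\in\cD_0$ and a compact $\Gamma\subseteq A\cap Q$. Let $\tau:=\inf\{t\ge1/4:X_t\in\Gamma\}$ and $\nu:=\P(X_\tau\in\cdot\,,\ \tau\le T)$. By Lemma~\ref{lem:G}(ii), the expected occupation density of $X$ during $[1/4,T+1]$ is a.e.\ at least
\[
u(y):=\int\!\!\int_0^1q^-_t(y-z)\,dt\,\nu(dz).
\]
Hence $u(y)\le e^{CT}e^{-|y-x|}$ for a.e.\ $y$. As $u$ is lower semicontinuous, this holds for every $y$. By \eqref{kernel}, for $y\in Q$,
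\[
\sum_{Q':\,y\in Q'\subseteq Q}\ell_{Q'}^{2-d}\nu(Q')\le Cu(y)\le e^{CT}e^{-\dist(x,Q)}.
\]
Integrating against $\nu$ gives $\cI(\nu)\le e^{CT}e^{-\dist(x,Q)}\nu(Q)$. By \eqref{dual} and Choquet's theorem,
\begin{equation}\label{upper}
\P\big(X\text{ visits }A\cap Q\text{ during }[1/4,T]\big)\le e^{CT}e^{-\dist(x,Q)}\gamma_Q(A).
\end{equation}
For $Q\in\cD_j$, scaling \eqref{upper} with $T=1$ bounds the probability of visiting $A\cap Q$ during $[4^{-j-1},4^{-j}]$ by $Ce^{-\dist(x,Q)/\ell_Q}\gamma_Q(A)$. Summing over all cubes gives $\P(\rho_A<T)\le e^{CT}V_A(x)$, and (ii) follows.

(iii) For $Q\in\cD_n$, let $j\ge0$ be the least integer with $\dist(x,Q)\le2^j\ell_Q$. For each pair $(n,j)$ there are at most $C2^{jd}$ such cubes, and each has weight at most $e^{1-2^{j-1}}$ in $V_A(x)$. If $j\le n$, applying \eqref{rec} up to the ancestor of $Q$ in $\cD_{n-j}$ gives $\gamma_Q(A)\le C^jw_{n-j}(x,A)$. If $j>n$, we use $\gamma_Q\le1$. Thus $V_A(x)\le\sum_{j\ge0}C^{j+1}e^{-2^{j-1}}(W_A(x)+j)$.
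\end{proof}

\begin{lemma}\label{lem:surv}
Let $\P\in\cG_x(\Lambda)$, and let $A$ be Borel. Then
\begin{equation}\label{surv}
\E^\P[1-e^{-\rho_A}]\le Ce^{-cW_A(x)}.
\end{equation}
If $A'$ is Borel and $W_A\ge N$ on $A'$, where $N\in[0,\infty]$, then
\begin{equation}\label{transfer}
\E^\P\big[(e^{-\rho_{A'}}-e^{-\rho_A})^+\big]\le Ce^{-cN}.
\end{equation}
\end{lemma}

\begin{proof}
Fix integers $0\le m\le n$. Write $w_k:=w_k(x,A)$, $w:=\sum_{k=m}^nw_k$ and $t_k:=4^{-k}$. Sums over $k$ below run from $m$ to $n$. Let
\[
\xi_k:=2^k|X_{t_k}-x|,\qquad\eta_j:=2^j|X_{t_j}-X_{t_{j+1}}|.
\]
Then $\xi_k\le\sum_{j\ge k}2^{k-j}\eta_j$. Hence $\frac12\sum_kw_k\xi_k\le\sum_ja_j\eta_j$, where $a_j:=\frac12\sum_{k\le j}2^{k-j}w_k$ satisfies $a_j\le1$ and $\sum_ja_j=w$. By \eqref{gauss}, $\E^\P[e^{\eta_j}\mid\F_{t_{j+1}}]\le C_0$ for some $C_0\ge1$. Jensen's inequality and successive conditioning give $\E^\P[\exp(\frac12\sum_kw_k\xi_k)]\le C_0^w$. With $L:=4+4\log C_0$, Markov's inequality yields
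\begin{equation}\label{far}
\P\Big(\sum_kw_k1_{\{\xi_k>L\}}\ge w/2\Big)\le e^{-w}.
\end{equation}

Let $H_k$ be the event that $X$ avoids $A$ during $[\frac32t_k,2t_k]$. It is determined before time $4t_k$. On $\{\xi_k\le L\}$, the cube attaining $w_k$ is within distance $(L+1)2^{-k}$ of $X_{t_k}$. Lemmas~\ref{lem:G}(ii) and~\ref{lem:hit}(i) thus give
\[
\E^\P\big[1_{H_k}\exp(cw_k1_{\{\xi_k\le L\}})\,\big|\,\F_{t_k}\big]\le1.
\]
Conditioning successively for $k=m,\dots,n$, the product of these variables has mean at most $1$. Together with \eqref{far}, this shows $\P(\rho_A>2t_m)\le e^{-w}+e^{-cw/2}$. Letting $n\to\infty$,
\[
\E^\P[1-e^{-\rho_A}]\le2\cdot4^{-m}+2e^{-c(W_A(x)-m)^+}.
\]
Take $m=\lfloor W_A(x)/2\rfloor$, or let $m\to\infty$ if $W_A(x)=\infty$. This proves \eqref{surv}.

For \eqref{transfer}, apply Choquet's theorem on each rational time interval. It provides increasing compact sets $\Gamma_j\subseteq A'$ such that $\tau_j:=\inf\{t\ge1/j:X_t\in\Gamma_j\}$ decreases to $\rho_{A'}$ a.s. On $\{\tau_j<\infty\}$ we have $W_A(X_{\tau_j})\ge N$ and
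\[
(e^{-\tau_j}-e^{-\rho_A})^+\le1-e^{-\rho_A(X_{\tau_j+\cdot})}.
\]
Apply Lemma~\ref{lem:G}(ii) and \eqref{surv}, and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (i), take $A'=A$ in Lemma~\ref{lem:inc} and let $N\to\infty$. Suppose first that $\P\in\cG_x(\Lambda)$. Then (ii) follows from \eqref{surv}. By Lemma~\ref{lem:hit}(ii), a Borel polar set is a.s.\ not visited at positive times. So in (iii) we may replace $A'$ by $A'\cap\{W_A=\infty\}$ and use \eqref{transfer}.

For a general prior, the same conclusions hold for $\rho_A\wedge\zeta_m$ and $\rho_{A'}\wedge\zeta_m$, since these are functions of $X_{\cdot\wedge\zeta_m}$. Let $m\to\infty$, noting that $\zeta_m\uparrow\zeta$ and that $D$ is not visited from time $\zeta$ on.
\end{proof}

\begin{remark}\label{rem:meas}
Let $H$ be a hull of $R$. Apply Lemma~\ref{lem:hit}(i), Choquet's theorem and the scaled form of \eqref{upper} to a Brownian motion started in $Q$. This yields a compact $\Gamma_Q\subseteq H\cap Q$ with $\gamma_Q(\Gamma_Q)\ge c\gamma_Q(H)$. The $\sigma$-compact set $F:=\bigcup_Q\Gamma_Q$ satisfies $W_F\ge cW_H$, so $\rho_F=\rho_R$ a.s.\ under every prior. Moreover, $\rho_F$ is a Borel function on $\Omega$. If the graph of $x\mapsto\cP(x)$ is analytic, then $J(\cdot,R)$ is therefore universally measurable, by Proposition 7.47 of \cite{BS}.
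\end{remark}

\subsection{The Variation Theorem}
\begin{theorem}\label{thm:var}
There are $p,C<\infty$, depending only on $d$ and $\Lambda$, such that for all $x\in\R^d$ and all Borel sets $A_0\subseteq A_1\subseteq\cdots$,
\[
\sum_{n\ge0}\delta_n^p\le C,\qquad\text{where}\quad\delta_n:=\sup_{\P\in\cG_x(\Lambda)}\E^\P\big[e^{-\rho_{A_{n+1}}}-e^{-\rho_{A_n}}\big].
\]
Moreover, with $A:=\bigcup_nA_n$, we have $\sup_{\P\in\cG_x(\Lambda)}\E^\P[e^{-\rho_A}-e^{-\rho_{A_n}}]\to0$.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1/2]$. Let $T:=2\log(1/\eps)$ and $N:=C_1\log(1/\eps)$, with $C_1=C_1(d,\Lambda)$ so large that the bound $Ce^{-cN}$ in Lemma~\ref{lem:surv} is at most $\eps$. Split $A_{n+1}$ into
\[
F_n:=A_{n+1}\cap\{W_{A_n}<N\}\quad\text{and}\quad G_n:=A_{n+1}\setminus F_n.
\]
Since $\rho_{A_{n+1}}=\rho_{F_n}\wedge\rho_{G_n}$,
\[
e^{-\rho_{A_{n+1}}}-e^{-\rho_{A_n}}\le e^{-\rho_{F_n}}+(e^{-\rho_{G_n}}-e^{-\rho_{A_n}})^+.
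\]
By Lemma~\ref{lem:hit}(ii) and \eqref{transfer},
\begin{equation}\label{deltan}
\delta_n\le2\eps+e^{CT}V_{F_n}(x).
\end{equation}

Suppose that $\delta_n>3\eps$. Then $W_{A_n}(x)<N$, for otherwise \eqref{surv} would give $\delta_n\le\eps$. Lemma~\ref{lem:hit}(iii) implies
\begin{equation}\label{budget}
V_{A_n}(x)\le C(1+N).
\end{equation}
On the other hand, Lemma~\ref{lem:inc}, summed over all cubes with the weights of $V$, and \eqref{deltan} give
\begin{equation}\label{cost}
V_{A_{n+1}}(x)-V_{A_n}(x)\ge e^{-6N}V_{F_n}(x)\ge e^{-6N}e^{-CT}\eps\ge\eps^{C_2},
\end{equation}
for some $C_2=C_2(d,\Lambda)$. The sequence $V_{A_n}(x)$ is nondecreasing. So \eqref{budget} and \eqref{cost} can both hold for at most $1+C(1+N)\eps^{-C_2}$ values of $n$. Hence, for some $p_0=p_0(d,\Lambda)$,
\[
\#\{n:\delta_n>3\eps\}\le\eps^{-p_0},\qquad\forall\eps\in(0,1/2].
\]
Taking $\eps=2^{-j}$ and summing over $j\ge1$ proves the first assertion, with $p=p_0+1$.

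Finally, $\rho_{A_n}\downarrow\rho_A$ on every path. If the second assertion failed, there would be $\eps>0$ such that, for every $n$, some $\P\in\cG_x(\Lambda)$ and some $n'>n$ satisfy $\E^\P[e^{-\rho_{A_{n'}}}-e^{-\rho_{A_n}}]>\eps$. This would produce a subsequence of $(A_n)$ violating the first assertion.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:unif} under (B)}\label{app}
Let $K\ge1$ be the common constant in (B). For a pair $(b,\sigma)$, write $\E_y$ for the expectation when the diffusion starts at $y$. Let $T_y:=\inf\{t\ge0:X_t=y\}$ and $T_{\pm\infty}:=\infty$. By (B), we may set $Y_\infty:=0$. Define
\[
z:=\sup\big(A\cap(-\infty,x)\big),\qquad z':=\inf\big(A\cap(x,\infty)\big),
\]
and define $z_n,z_n'$ from $A_n$ in the same way. Then $z_n\uparrow z<x<z'$ and $z_n'\downarrow z'$. By Remark~\ref{rem:1d}, $\rho_A=T_z\wedge T_{z'}$ and $\rho_{A_n}=\tau_n:=T_{z_n}\wedge T_{z_n'}$ a.s. For large $n$, the finite ones among these points lie in a fixed compact subset of $D$, on which $|g|\le M$. The strong Markov property gives
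\begin{equation}\label{split}
\E_x|Y_{\tau_n}-Y_{\rho_A}|\le\sum_{y\in\{z,z'\}\cap\R}\E_x[e^{-rT_y}]\;\E_y|Y_{\tau_n}-g(y)|.
\end{equation}
The second factor is at most $2M$. By symmetry, it suffices to treat the term $y=z$. Fix $\eta>0$ and divide the pairs $(b,\sigma)$ into two classes.

\smallskip\noindent\emph{Case 1: $|\sigma(z)|\le\eta$ and $b(z)\ge-\eta$.} For $y\ge z$, both $|\sigma(y)|$ and $-b(y)$ are at most $K(y-z+\eta)$. Let $\lambda:=\min\{1,r/(K^2+K)\}$ and $v(y):=(y-z+\eta)^{-\lambda}$. Then
\[
\tfrac12\sigma^2v''+bv'\le\lambda(K^2+K)v\le rv.
\]
So $e^{-rt}v(X_t)$ is a bounded supermartingale up to $T_z$, and $\E_x[e^{-rT_z}]\le(\eta/(x-z))^\lambda$.

\smallskip\noindent\emph{Case 2: $|\sigma(z)|>\eta$ or $b(z)<-\eta$.} Choose $s\in(0,\eta/(2K)]$ with $[z-s,z+s]\subset D$ and $z+s<x$. On this interval $|b|\le K(1+|z|+s)$, and either $|\sigma|\ge\eta/2$ or $b\le-\eta/2$. Hence there is $\mu>0$, the same for all pairs in this class, such that $\frac12\mu^2\sigma^2-\mu b\ge r$ on the interval.

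For $z_n>z-s$, let $\vartheta$ be the exit time from $(z_n,z+s)$. The process $e^{-rt-\mu(X_t-z_n)}$ is a bounded submartingale up to $\vartheta$, so
\[
\E_z\big[1-e^{-r\vartheta-\mu(X_\vartheta-z_n)}\big]\le1-e^{-\mu(z-z_n)}\to0.
\]
Thus $\E_z[1-e^{-r\vartheta}]$ and the probability of $\{X_\vartheta=z+s\}$ both tend to $0$, uniformly over the class. On $\{X_\vartheta=z_n\}$ we have $\tau_n=\vartheta$. Therefore
\[
|Y_{\tau_n}-g(z)|\le|g(z_n)-g(z)|+M(1-e^{-r\vartheta})+2M\,1_{\{X_\vartheta=z+s\}},
\]
and the second factor in \eqref{split} tends to $0$ uniformly over the class.

\smallskip
Combining the two cases, the supremum over all pairs of the term $y=z$ in \eqref{split} has upper limit at most $2M(\eta/(x-z))^\lambda$. Letting $\eta\to0$ completes the proof. \qed

\end{document}
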